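# Near-optimal shrinkage of a normal covariance matrix from the complex zeros of one polynomial

Claude

*Autonomous unpublished manuscript*

## Abstract

Stein's covariance estimator can give negative or misordered eigenvalues and has to be repaired by an isotonizing algorithm. Its modern successors use smoothing or numerical inversion instead. We show that the repair can be made algebraically. The reciprocals of Stein's raw estimates form the symmetric part of a Calogero–Moser matrix. The eigenvalues of this matrix are the zeros of an explicit polynomial, built from the sample characteristic polynomial and the James–Stein constants. We prove that their real parts, subject to an explicit floor, carry out nearly optimal nonlinear shrinkage. For $n$ normal observations in dimension $p\le\gamma n$, with $\gamma<1$ fixed, the entropy risk of the resulting estimator exceeds that of the orthogonally invariant oracle by at most $C_\gamma(p/n)(\ln n)^4$. This holds for every population covariance matrix. Under the same assumptions, the arguments of the zeros give a formula for the oracle risk itself, with an error of at most $C_\gamma p(\ln n)^2/\sqrt n$.

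*Keywords:* Covariance estimation, Stein's estimator, Nonlinear shrinkage, Oracle inequality, Zeros of random polynomials

## 1. Introduction

Many multivariate procedures begin with an estimate of a covariance matrix $\Sigma$. Unless the dimension $p$ is negligible compared with the sample size $n$, the eigenvalues of the maximum likelihood estimator (MLE) are too dispersed. Stein [20] proposed to keep the sample eigenvectors and to choose new eigenvalues by approximately minimizing an unbiased estimator of risk (UBEOR). His "raw" estimates may be negative or out of order, so they are pooled by an isotonizing algorithm [13].

Rajaratnam and Vincenzi [18] examined how much of the estimator's success is due to that algorithm. They found that the raw estimator lowers the UBEOR only slightly, that the large reductions occur where estimates are pooled, and that pooling would help even before the algorithm calls for it. The effective ingredient is thus the one that Stein's derivation does not supply. This raises the question of whether his formula already contains a pooling mechanism, and of how good that mechanism is.

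Work in high dimensions has taken another route. Building on Ledoit and Péché [10], Ledoit and Wolf constructed asymptotically optimal estimators by numerically inverting the Marčenko–Pastur equation [11], and by smoothing Stein's formula with a bandwidth [12]. These are limit theorems for bounded population spectra with a limiting distribution. Lin and Pan [14] obtained convergence rates under boundedness and regularity conditions on the spectrum. Yekutieli et al. [21] describe the best orthogonally invariant estimator in finite samples, which depends on the population eigenvalues, and approximate it by Gibbs sampling. We call it the oracle.

In this paper we show that the oracle can be approximated by solving one polynomial equation. Let $e_m(\boldsymbol l)$ be the elementary symmetric functions of the eigenvalues of the Wishart matrix, let $d_j=n+p+1-2j$, and put

$$Q(w)=\sum_{m=0}^p\frac{e_m(\boldsymbol l)}{d_1d_2\cdots d_m}(-w)^m. \tag{1}$$

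The zeros of $Q$ are the eigenvalues of a matrix whose symmetric part consists of the reciprocals of Stein's raw estimates. When sample eigenvalues are close, zeros leave the real axis in conjugate pairs, and their real parts are thereby pooled.

Our main result is that these real parts approximate the reciprocals of the oracle eigenvalues. For normal data and $p\le\gamma n$ with $\gamma<1$, and after an explicit floor is applied, the excess entropy risk is $O((p/n)(\ln n)^4)$. The risk of the MLE is of order $p^2/n$. The bound is non-asymptotic and places no condition on $\Sigma$. Unlike the results of [11, 12, 14], it requires normality.

The construction draws on several earlier ideas. The constants $d_j$ are those of James and Stein [9], and elementary symmetric functions appear in the minimax estimators of Perron [17]. Rescaling coefficients is the basic operation of finite free multiplicative convolution [15]. The matrix is built from Calogero's differentiation matrix [3].

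The closest idea is due to Hall and Ho. They related the spectra of $X_0+X$ and $X_0+iX$ for a Hermitian Gaussian matrix $X$ [6]. They also conjectured that the heat flow carries the zeros of one characteristic polynomial to the distribution of the other, and noted the link with the Calogero–Moser system [7]. See [1, 8] for recent proofs. Those results concern limiting distributions, and we do not use them. We have not found the connection with Stein's estimator or with optimal shrinkage in the literature.

Section 2 fixes notation, and Section 3 defines the estimator. Section 4 states the results on its risk. Section 5 gives the lemmas on which they rest, and Section 6 concludes. All proofs are in the Supplemental Material.

## 2. Preliminaries

Let $S\sim W_p(\Sigma,n)$, with $\Sigma$ positive definite and $n>p\ge2$. Write $S=HLH^t$, where $H$ is orthogonal with columns $h_j$ and $L=\operatorname{diag}(l_1,\dots,l_p)$. Almost surely $l_1>\dots>l_p>0$. We consider orthogonally invariant estimators $\widehat\Sigma=H\operatorname{diag}(\varphi_j(\boldsymbol l))H^t$ and the entropy risk

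$$R_1(\widehat\Sigma,\Sigma)=\mathbb E\big[\operatorname{tr}(\widehat\Sigma\Sigma^{-1})-\ln\det(\widehat\Sigma\Sigma^{-1})-p\big].$$

Put $W=\Sigma^{-1/2}S\Sigma^{-1/2}\sim W_p(I,n)$ and $c_{p,n}=p+\mathbb E\ln\det W$. The risk of the MLE and the minimax risk [9] are

$$K^{\rm ml}_{p,n}=p+p\ln n-c_{p,n},\qquad K^{\rm mm}_{p,n}=p+\sum_j\ln d_j-c_{p,n}.$$

The choice $\varphi_j=l_j/d_j$ is minimax [5]. Stein's raw estimator is $\varphi_j=l_j/\alpha_j$, where

$$\alpha_j=n-p+1+2l_j\sum_{i\ne j}\frac1{l_j-l_i}.$$

Its UBEOR [18], defined when all $\alpha_j>0$, is

$$F^{\rm St}(\boldsymbol l)=\sum_j\Big[1+\frac{4l_j}{\alpha_j^2}\sum_{i\ne j}\frac{l_i}{(l_j-l_i)^2}+\ln\alpha_j\Big]-c_{p,n}. \tag{2}$$

Define $\theta_j=\mathbb E[h_j^t\Sigma^{-1}h_j\mid\boldsymbol l]$. Conditioning on $\boldsymbol l$ gives

$$R_1(\widehat\Sigma,\Sigma)=R^{\rm or}(\Sigma)+\mathbb E\sum_j\big[\varphi_j\theta_j-1-\ln(\varphi_j\theta_j)\big], \tag{3}$$

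where

$$R^{\rm or}(\Sigma)=p+\mathbb E\sum_j\ln(l_j\theta_j)-c_{p,n}. \tag{4}$$

The summands in (3) are nonnegative. Hence $R^{\rm or}(\Sigma)$ is the least risk of any orthogonally invariant estimator at $\Sigma$, and the oracle is $\varphi_j=1/\theta_j$, as in [21].

## 3. The polynomial estimator: basic properties

Put

$$\kappa=\frac{n-p+1}{n+p+1},\qquad r(w)=\max\Big\{\operatorname{Re}w,\ \frac\kappa3|w|\Big\}.$$

Label the zeros of $Q$, with multiplicity, so that $r(w_1)\le\dots\le r(w_p)$. The *polynomial estimator* is

$$\widehat\Sigma^{\rm pol}=H\operatorname{diag}\big(1/r(w_1),\dots,1/r(w_p)\big)H^t. \tag{5}$$

Its eigenvalues are positive, ordered and continuous in $\boldsymbol l$, even at ties. The floor in $r$ only guards against zeros far from the positive axis. It is never active once $n/p$ exceeds an absolute constant (see Remark 1 in Sect. C).

**Proposition 1.** *Let $M$ be the matrix with entries*

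$$M_{jj}=\frac{\alpha_j}{l_j},\qquad M_{ij}=\frac2{l_i-l_j}\quad(i\ne j).$$

*The eigenvalues of $M$ are $w_1,\dots,w_p$, and those of $LM$ are $d_1,\dots,d_p$. The vector $(\operatorname{Re}w_j)$ is the image of $(\alpha_j/l_j)$ under a doubly stochastic matrix.*

Stein's raw estimator therefore retains the symmetric part of $M$ and discards the skew-symmetric part. Restoring that part averages the reciprocals of his estimates. The next proposition shows that the raw UBEOR always exceeds the minimax risk, which explains the modest gains observed in [18].

**Proposition 2.** *Whenever all $\alpha_j>0$,*

$$F^{\rm St}(\boldsymbol l)\ge K^{\rm mm}_{p,n}+\sum_{i<j}\frac{4l_il_j}{\alpha_i\alpha_j(l_i-l_j)^2}.$$

## 4. A study of the risk of the polynomial estimator

### 4.1. The case $p=2$

Here

$$Q(w)=1-\frac{l_1+l_2}{n+1}\,w+\frac{l_1l_2}{n^2-1}\,w^2,$$

and the floor is never active. With $x=l_2/l_1$, the zeros are non-real exactly when $(n-1)(1-x)^2<8x$. Both estimates then equal $2l_1l_2/[(n-1)(l_1+l_2)]$. Stein's algorithm pools exactly when $(n-1)(1-x)^2<4x$. The polynomial thus starts to pool earlier, which is the direction suggested in [18]. As $x\to0$, its estimates are asymptotic to the minimax values $l_j/d_j$.

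### 4.2. The arbitrary $p$ case

We measure the distance to the oracle by

$$\eta_j=\ln\frac{\theta_j}{r(w_j)}.$$

**Theorem 1.** *For each $\gamma\in(0,1)$ there is a constant $C_\gamma$ such that the following hold for all $2\le p\le\gamma n$ and all positive definite $\Sigma$.*

*(i) With probability at least $1-C_\gamma n^{-10}$,*

$$\max_j|\eta_j|\le C_\gamma\qquad\text{and}\qquad\sum_j\eta_j^2\le C_\gamma\frac pn(\ln n)^4.$$

*(ii) The risk satisfies*

$$0\le R_1(\widehat\Sigma^{\rm pol},\Sigma)-R^{\rm or}(\Sigma)\le C_\gamma\frac pn(\ln n)^4.$$

Jensen's inequality gives $K^{\rm ml}_{p,n}\ge p(p-1)/(2n)$. The excess risk is therefore a fraction $O((\ln n)^4/p)$ of the risk of the MLE. The theorem covers multiple eigenvalues, spikes of any number and size, and the geometric spectra $\operatorname{diag}(1,x,x^2,\dots)$ considered in [18].

**Corollary 1.** *If $2\le p\le\gamma n$ and $p^2-1>6C_\gamma n(\ln n)^4$, then $\widehat\Sigma^{\rm pol}$ has strictly smaller risk than the MLE at every $\Sigma$.*

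The arguments of the zeros determine how much shrinkage can gain.

**Theorem 2.** *Under the assumptions of Theorem 1, there is a constant $C'_\gamma$ such that*

$$\Big|R^{\rm or}(\Sigma)-K^{\rm mm}_{p,n}+\mathbb E\sum_j\ln\frac{|w_j|}{r(w_j)}\Big|\le C'_\gamma\frac{p(\ln n)^2}{\sqrt n}.$$

*The same bound holds with $R_1(\widehat\Sigma^{\rm pol},\Sigma)$ in place of $R^{\rm or}(\Sigma)$.*

Where the floor is inactive, the summand is $\ln\sec(\arg w_j)$. It vanishes for a zero on the positive axis. The error is negligible compared with $K^{\rm ml}_{p,n}$ when $p\gg\sqrt n(\ln n)^2$. In that regime, to first order, all that an orthogonally invariant estimator can gain below the minimax risk is accounted for by the zeros that leave the positive axis.

## 5. A study of the zeros

From now on $2\le p\le\gamma n$ and $\Lambda=\ln n$. The letters $C,c$ denote positive constants that depend only on $\gamma$ and may change from line to line. Lemmas 2–5 assume that $n\ge n_0(\gamma)$. We write $D(z,\rho)$ for an open disc.

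### 5.1. The polynomial as a Laplace transform

Put $\nu=(n-p+1)/2$, so that $\nu\ge cn$, $\nu+p\le n$ and $\kappa=\nu/(\nu+p)$. Set

$$s_j=w_j/2,\qquad t_j=\theta_j/2,\qquad \hat a_j=-\ln r(s_j),\qquad a_j=-\ln t_j.$$

Then $\eta_j=\hat a_j-a_j$. Let $\chi(y)=\prod_i(y-l_i)$ and $\chi_j(y)=\chi(y)/(y-l_j)$. For a polynomial $q$ of degree at most $p$, define

$$\mathcal Lq(s)=\int_0^\infty y^{\nu-1}q(y)e^{-sy}\,dy\qquad(\operatorname{Re}s>0).$$

Then $s^{\nu+p}\mathcal Lq(s)$ is a polynomial of degree at most $p$. Termwise integration gives

$$\mathcal L\chi(s)=\Gamma(\nu+p)\,s^{-\nu-p}\,Q(2s). \tag{6}$$

Hence $V_j=l_j\mathcal L\chi_j/\mathcal L\chi$ extends to a rational function whose only possible poles on the Riemann sphere are the $s_k$. Finally, put

$$g_j(y)=\Big(\frac y{l_j}\Big)^{\nu-1}\Big|\frac{\chi_j(y)}{\chi_j(l_j)}\Big|e^{-t_j(y-l_j)},\qquad \mathcal N=\bigcup_kD(s_k,n^{-3}|s_k|).$$

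The first two lemmas contain all the probability theory that is needed. The ordering in Lemma 1 is closely related to the inadmissibility of estimators that do not preserve order [19].

**Lemma 1.** *We have $t_1\le\dots\le t_p$ and $\mathbb E\big[\sum_j(e^{\eta_j}+\eta_j^2)\big]^2\le Cn^8$.*

**Lemma 2.** *There is an event $\mathcal E$ of probability at least $1-Cn^{-10}$ on which, for every $j$:*

*(a) $cn\le l_jt_j\le5n$;*

*(b) $\int_0^\infty(l_j+y)g_j(y)\,dy\le n^Cl_j^2$;*

*(c) $|V_j(s)|\le n^C$ for all $s\notin\mathcal N$.*

These bounds are crude, but a dimension count converts polynomial losses into logarithmic ones. For $v\in\mathbb R$, let $\mathcal C_v$ be the closed curve $\{s:r(s)=e^{-v}\}$.

**Lemma 3.** *Assume $\mathcal E$, and let $\delta>0$. Suppose that $\mathcal C_v$ is covered by $N$ discs $D(z,\rho)$ with $|z|/n\le\rho\le|z|/8$. Suppose also that none of the discs $D(z,4\rho)$ contains a zero $s_k$ with $|\hat a_k-v|>\delta$. Then*

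$$\#\{j:\hat a_j>v+\delta\}\le\#\{j:a_j>v\}+CN\Lambda,$$

$$\#\{j:\hat a_j<v-\delta\}\le\#\{j:a_j<v\}+CN\Lambda.$$

### 5.2. Exact counts where the spectrum is sparse

An error of a few indices is harmless where the eigenvalues are dense. Across a gap in the spectrum, the counts have to agree exactly. Put $x_j=\ln l_j$ and, for complex $\xi$,

$$B(\xi)=\sum_j|\xi-x_j|^{-2},\qquad\zeta(\xi)=\nu+\sum_j\frac{e^\xi}{e^\xi-l_j}.$$

By (6),

$$T(z):=\int_0^\infty y^{\nu-1}\chi(zy)e^{-y}\,dy=\Gamma(\nu+p)\prod_k(z-1/s_k).$$

**Lemma 4.** *There is $\varepsilon_0=\varepsilon_0(\gamma)>0$ with the following property. If $|\operatorname{Im}\xi|\le5$ and $B(\xi)\le\varepsilon_0n$, then $\zeta=\zeta(\xi)$ satisfies $\operatorname{Re}\zeta\ge\nu/2$ and $|\zeta|\le2n$, and*

$$T(e^\xi/\zeta)=\chi(e^\xi)\,\zeta^{\nu-\zeta}\,\Gamma(\zeta)(1+\vartheta),\qquad|\vartheta|\le\tfrac12.$$

For $0<\delta\le1$, let $\zeta_\delta(x)$ be $\operatorname{Re}\zeta(x+i\delta)$ truncated to $[\nu/2,2n]$. Given $\varepsilon>0$, call a level $v\in\mathbb R$ *$\delta$-calm* if

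$$v=x-\ln\zeta_\delta(x)\quad\text{for some real }x\text{ with }B(x+i\delta)\le\varepsilon n. \tag{7}$$

Let $\Delta_\delta(v)$ be the number of indices $j$ for which one of $a_j,\hat a_j$ is above $v+\delta$ and the other is below $v-\delta$.

**Lemma 5.** *There are $\varepsilon>0$ and $C_1\ge1$, depending only on $\gamma$, such that the following hold on $\mathcal E$ whenever $\delta_0:=C_1\Lambda^2/\sqrt n\le\delta\le\delta'\le1$.*

*(a) The levels that are not $\delta$-calm have Lebesgue measure at most $Cp/(n\delta)$.*

*(b) For every $v$, $\Delta_\delta(v)\le C\Lambda/\delta$. If $v$ is $\delta'$-calm, then $\Delta_\delta(v)\le C\Lambda(\Lambda+\delta'/\delta)$.*

*(c) If $v$ is $\delta$-calm, then $\Delta_\delta(v)=0$.*

Theorem 1 follows by integrating these bounds over $v$.

## 6. Summary and concluding remarks

Stein's formula extends to a matrix whose spectrum pools the raw estimates without an isotonizing algorithm. For normal data with $p/n$ bounded away from one, the real parts of that spectrum, subject to a floor, attain the oracle entropy risk up to $O((p/n)(\ln n)^4)$ for every $\Sigma$. The arguments measure the gain below the minimax risk.

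The proof uses normality through the Wishart density, and its constants deteriorate as $p/n\to1$. We do not claim that the power of the logarithm is sharp. The constants have not been optimized, and we have made no numerical comparison with Stein's isotonized estimator.

# Supplemental Material

## A. Proofs of the Propositions

**Proof of Proposition 1.** Work on the space of polynomials of degree less than $p$, with basis $\chi_1,\dots,\chi_p$. The $i$th coordinate of $q$ is $q(l_i)/\chi_i(l_i)$. We have

$$\frac{\chi_j'(l_i)}{\chi_i(l_i)}=\frac1{l_i-l_j}\quad(j\neq i),\qquad\frac{\chi_i'(l_i)}{\chi_i(l_i)}=\sum_{j\ne i}\frac1{l_i-l_j}.$$

Therefore $LM$ represents $q\mapsto(n-p+1)q+2yq'$, while $L$ represents multiplication by $y$ modulo $\chi$.

In the basis $1,y,\dots,y^{p-1}$, the first operator is $\operatorname{diag}(d_p,\dots,d_1)$ and the second is the companion matrix of $\chi$. The only nonzero principal minor of order $m$ of the companion matrix is the trailing one, which consequently equals $e_m(\boldsymbol l)$. Hence

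$$\det(LM-wL)=\sum_m(-w)^me_m(\boldsymbol l)\,d_{m+1}\cdots d_p=d_1\cdots d_p\,Q(w).$$

For the last assertion, choose a unitary $U$ such that $U^*MU$ is triangular with diagonal $(w_j)$. The symmetric part of $M$ is $\operatorname{diag}(\alpha_i/l_i)$, so $\operatorname{Re}w_j=\sum_i|U_{ij}|^2\alpha_i/l_i$. □

**Proof of Proposition 2.** Let $Y$ be the skew-symmetric matrix with entries

$$Y_{ij}=\frac{2\sqrt{l_il_j}}{\sqrt{\alpha_i\alpha_j}\,(l_i-l_j)}\qquad(i\ne j).$$

Proposition 1 gives $\prod d_j=\det(L^{1/2}ML^{1/2})=\det(I+Y)\prod\alpha_j$. The nonzero eigenvalues of $Y$ come in purely imaginary conjugate pairs, so $\ln\det(I+Y)\le\sum_{i<j}Y_{ij}^2$. By (2),

$$F^{\rm St}-K^{\rm mm}_{p,n}=\sum_{i<j}Y_{ij}^2\Big(\frac{\alpha_i}{\alpha_j}+\frac{\alpha_j}{\alpha_i}\Big)-\ln\det(I+Y)\ge\sum_{i<j}Y_{ij}^2.\qquad□$$

## B. Proofs of Lemmas 1–3

We use the following standard facts.

First, let $\lambda_-$ and $\lambda_+$ be the extreme eigenvalues of $W$. Each of the events $\sqrt{\lambda_-}\le\sqrt n-\sqrt p-u$ and $\sqrt{\lambda_+}\ge\sqrt n+\sqrt p+u$ has probability at most $e^{-u^2/2}$ for $u>0$ [4, Theorem II.13].

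Second, if $q$ has degree at most $n$ and $I$ is an interval, the inequalities of Markov and Chebyshev [2] give

$$\sup_I|q|\le\frac{8n^2}{|I|}\int_I|q|,\qquad|q(y)|\le C^n(1+y)^n\sup_{[1,2]}|q|\quad(y>0). \tag{B.1}$$

Third, the eigenvalues of $S$, listed in uniformly random order, have density [16, Theorem 3.2.18]

$$f(\boldsymbol l)\propto\prod_jl_j^{\nu-1}\prod_{i<j}|l_i-l_j|\;e^{\Psi(\boldsymbol l)},\qquad e^{\Psi(\boldsymbol l)}=\int_{O(p)}\exp\Big(-\frac12\sum_jl_jh_j^t\Sigma^{-1}h_j\Big)dH.$$

Up to column signs, the conditional density of $H$ is proportional to the last integrand. Thus $\Psi$ is symmetric and convex, and $\partial_j\Psi=-t_j$. Let $\boldsymbol l^{j,y}$ be $\boldsymbol l$ with $l_j$ replaced by $y$. Convexity gives

$$f(\boldsymbol l^{j,y})\ge g_j(y)\,f(\boldsymbol l). \tag{B.2}$$

**Proof of Lemma 1.** Apply the monotonicity of $\nabla\Psi$ to $\boldsymbol l$ and to the vector with $l_i,l_j$ interchanged. This gives $(t_i-t_j)(l_i-l_j)\le0$, which is the first assertion.

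Next we locate the zeros roughly. Write $Q(w)=\sum_mQ_m(-w)^m=\prod_k(1-z_kw)$, with $|z_1|\ge\dots\ge|z_p|$. The inequality $me_m\ge l_me_{m-1}$, and the same inequality for the reciprocals of the $l_i$, give

$$\frac{l_m}{2n^2}\le\frac{Q_m}{Q_{m-1}}\le nl_m.$$

The power series $Q(w)/\prod_{k\ge j}(1-z_kw)$ is a polynomial of degree $j-1$. Its coefficient of $w^j$ vanishes, so

$$Q_j\le\sum_{i=1}^jQ_{j-i}(p|z_j|)^i\le Q_j\sum_{i\ge1}(2n^3|z_j|/l_j)^i.$$

Hence $|z_j|\ge l_j/(4n^3)$. The same argument for the reversed polynomial gives $|z_j|\le2n^2l_j$. Since $c|w|\le r(w)\le|w|$, we obtain

$$cn^{-2}\le l_j/|z_j|\le4n^3,\qquad cn^{-2}\le l_jr(w_j)\le4n^3. \tag{B.3}$$

The number $l_jh_j^t\Sigma^{-1}h_j$ is a Rayleigh quotient of $S^{1/2}\Sigma^{-1}S^{1/2}$, which has the same spectrum as $W$. Therefore

$$\mathbb E[\lambda_-\mid\boldsymbol l]\le l_j\theta_j\le\mathbb E[\lambda_+\mid\boldsymbol l]. \tag{B.4}$$

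It follows that $\mathbb E(l_j\theta_j)^2\le Cn^2$. Moreover, $1/\lambda_-\le\operatorname{tr}W^{-1}$, which is a sum of $p$ inverse chi-square variables with $n-p+1$ degrees of freedom. Jensen's inequality then gives $\mathbb E(l_j\theta_j)^{-1/4}\le Cn$. By (B.3),

$$e^{\eta_j}\le Cn^2l_j\theta_j,\qquad\eta_j^4\le C\big[\Lambda^4+l_j\theta_j+(l_j\theta_j)^{-1/4}\big].$$

The moment bound follows. □

**Proof of Lemma 2.** (a) The tail bounds for $W$ give $\mathbb P(\lambda_-<cn)\le e^{-cn}$ and $\mathbb E(\lambda_+-9n)_+\le Ce^{-cn}$. Apply Markov's inequality to $\mathbb P(\lambda_-<cn\mid\boldsymbol l)$ and to $\mathbb E[(\lambda_+-9n)_+\mid\boldsymbol l]$. By (B.4), (a) holds outside an event of probability $Ce^{-cn}$.

Let $\sigma_1\ge\dots\ge\sigma_p$ be the eigenvalues of $\Sigma$. Since $\lambda_-\sigma_j\le l_j\le\lambda_+\sigma_j$, we may also assume, at the same cost, that

$$cn\le l_j/\sigma_j\le9n\quad\text{for all }j. \tag{B.5}$$

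Assertions (b) and (c) concern all indices at once, so we may prove them with the eigenvalues in random order.

(b) Let $A_0>2$ be a constant. By (B.2), integrating first over $l_j$,

$$\mathbb E\int_{l_j/A_0}^{A_0l_j}g_j(y)\frac{dy}{l_j}\le2\ln A_0.$$

With probability at least $1-2n^{-10}\ln A_0$, all $p$ of these integrals are at most $n^{11}$. Assume this and (a).

Rescale so that $l_j=1$, and put $q=\chi_j/\chi_j(1)$. On $[1,2]$ we have $|q|\le e^{5n}g_j$. So (B.1) gives $|q(y)|\le C^n(1+y)^n$, with $C$ independent of $A_0$. Consequently

$$g_j(y)\le C^nA_0^{-(\nu-1)}\quad(y<1/A_0),\qquad g_j(y)\le C^n(1+y)^{2n}e^{-cny}\quad(y>A_0).$$

For $A_0=A_0(\gamma)$ large, these two ranges contribute at most $1$ to the integral in (b).

(c) Suppose that $l_jt_j\le5n$. On $[l_j,l_j(1+1/n)]$ we have $g_j\ge e^{-5}|\chi_j/\chi_j(l_j)|$, so (B.1) gives $\int g_j\ge cl_jn^{-3}$. By (B.2), the conditional density of $l_j$ given the other eigenvalues is therefore at most $Cn^3/l_j$ at every point where $l_jt_j\le5n$.

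Fix $s\ne0$. Since $\chi=y\chi_j-l_j\chi_j$, either $V_j(s)=0$ or $V_j(s)=l_j/(z-l_j)$, where $z$ depends only on $s$ and the other eigenvalues. In the second case $|V_j(s)|\le l_j/\big|l_j-|z|\big|$. This is at most $2$ unless $|z|/2\le l_j\le2|z|$. Integrating against the conditional density gives

$$\mathbb E\big[|V_j(s)|^{1/2};\ l_jt_j\le5n\big]\le Cn^3.$$

The deterministic set $\mathcal A=\bigcup_i\{s:n^{-5}\le\sigma_i|s|\le n^5\}$ has mass at most $Cp\Lambda$ under $|s|^{-2}d^2s$. Outside a further event of probability $Cn^{-10}$, it follows that

$$\sum_j\int_{\mathcal A}|V_j(s)|^{1/2}\,|s|^{-2}\,d^2s\le n^{16}.$$

If $s\in\partial\mathcal N$, the disc $D(s,n^{-3}|s|/2)$ contains no $s_k$. By (B.3) and (B.5) it lies in $\mathcal A$. The function $|V_j|^{1/2}$ is subharmonic on this disc, so $|V_j(s)|^{1/2}\le Cn^{22}$. The maximum principle on the complement of $\mathcal N$ in the sphere proves (c). □

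**Proof of Lemma 3.** *Step 1: the transform on a vertical line is controlled by a segment.* For $t>0$, let

$$J(t)=\{s:\operatorname{Re}s=t,\ |s|\le3t/\kappa\}.$$

Note that $r=t$ on $J(t)$. We claim that, if $\deg q\le p$,

$$\int_{\operatorname{Re}s=t}|\mathcal Lq(s)|\,|ds|\le Ct\max_{J(t)}|\mathcal Lq|. \tag{B.6}$$

Normalize so that the maximum of $|\mathcal Lq|$ on the whole line is $1$, and put $P(s)=s^{\nu+p}\mathcal Lq(s)$. The maximum principle gives $|P(s)|\le|s|^{\nu+p}$ to the right of the line and $|P(s)|\le|2t-s|^{\nu+p}$ to its left.

Let $\rho=tp/\nu$, so that $t+\rho=t/\kappa$. On the circle $|s-t|=\rho$ we have $|P|\le(t/\kappa)^{\nu+p}$. Since $\deg P\le p$,

$$|P(s)|\le(t/\kappa)^{\nu+p}(|s-t|/\rho)^p\qquad(|s-t|\ge\rho).$$

On the line we have $|s-t|\le|s|$, and $(1+\nu/p)^p\le e^\nu$. Hence

$$|\mathcal Lq(s)|\le\Big(\frac{et}{\kappa|s|}\Big)^\nu\qquad(\operatorname{Re}s=t,\ |s|\ge t/\kappa).$$

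As $e<3$, the maximum over the line is attained on $J(t)$. As $\nu\ge2$, the integral is at most $Ct$. This proves (B.6).

*Step 2: two comparisons.* Write a polynomial of degree less than $p$ as $q=\sum_jb_jl_j\chi_j$, and put $V=\mathcal Lq/\mathcal L\chi=\sum_jb_jV_j$. Lemma 2(c) gives

$$|V(s)|\le n^C\max_j|b_j|\qquad(s\notin\mathcal N). \tag{B.7}$$

For $\operatorname{Re}s=t_j$, Lemma 2(b) gives

$$e^{t_jl_j}|\mathcal L\chi(s)|\le l_j^{\nu-1}|\chi_j(l_j)|\int_0^\infty|y-l_j|\,g_j(y)\,dy\le n^Cl_j^{\nu+1}|\chi_j(l_j)|.$$

Laplace inversion at $y=l_j$, together with (B.6), yields

$$l_j^\nu|b_j\chi_j(l_j)|=l_j^{\nu-1}|q(l_j)|\le Ct_je^{t_jl_j}\max_{J(t_j)}|\mathcal Lq|.$$

Combining the last two bounds with $l_jt_j\le5n$, we obtain

$$|b_j|\le n^C\sup_{J(t_j)}|V|. \tag{B.8}$$

*Step 3: counting dimensions.* For the first inequality of the lemma, put

$$Z=\{k:\hat a_k>v+\delta\},\qquad Z'=\{j:a_j>v\},\qquad\mathcal O=\{r\ge e^{-v}\}\cup\{\infty\}.$$

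For the second, put

$$Z=\{k:\hat a_k<v-\delta\},\qquad Z'=\{j:a_j<v\},\qquad\mathcal O=\{r\le e^{-v}\}.$$

In both cases $\partial\mathcal O=\mathcal C_v$, the zeros indexed by $Z$ lie outside $\mathcal O$, and $J(t_j)\subset\mathcal O$ for $j\notin Z'$.

The map $q\mapsto s^{\nu+p}\mathcal Lq$ is a bijection from the polynomials of degree less than $p$ onto those of degree at most $p$ that vanish at $0$. The $q$ whose image is divisible by $\prod_{k\notin Z}(s-s_k)$ thus form a space of dimension $|Z|$. For these $q$, the function $V$ can have poles only at zeros indexed by $Z$.

Suppose that $|Z|>|Z'|+mN$ for a positive integer $m$. Then this space contains a $q$ such that:

- $\max_j|b_j|=1$;
- $b_j=0$ for all $j\in Z'$;
- $V$ vanishes to order $m$ at the centre of each of the $N$ discs.

Consider one disc $D(z,\rho)$. The discs of $\mathcal N$ that meet $D(z,3\rho)$ have total diameter at most $4pn^{-3}|z|<\rho$. Some circle about $z$ with radius in $[2\rho,3\rho]$ therefore avoids $\mathcal N$. Since $V$ is holomorphic in $D(z,4\rho)$, (B.7) and the Schwarz lemma give $|V|\le2^{-m}n^C$ on $D(z,\rho)$.

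This bound holds on $\mathcal C_v$, and hence on $\mathcal O$ by the maximum principle. By (B.8), $|b_j|\le2^{-m}n^C$ for all $j\notin Z'$. If $m$ is a sufficiently large multiple of $\Lambda$, this contradicts $\max_j|b_j|=1$. □

## C. Proofs of Lemmas 4 and 5

For $|\operatorname{Im}\xi|\le5$, put

$$\mu_j=\frac{e^\xi}{e^\xi-l_j},\qquad\beta_j=|\mu_j(1-\mu_j)|=\frac1{4|\sinh((\xi-x_j)/2)|^2}.$$

Then

$$|\zeta'(\xi)|\le\sum_j\beta_j\le CB(\xi),\qquad\min\{|\mu_j|,|1-\mu_j|\}\le\sqrt{\beta_j}. \tag{C.1}$$

**Proof of Lemma 4.** For small $\varepsilon_0$ we have $\sum_j\sqrt{\beta_j}\le(Cp\varepsilon_0n)^{1/2}\le\nu/2$. Hence $\zeta$ lies within $\nu/2$ of $\nu+k$ for some integer $0\le k\le p$. This proves the bounds on $\zeta$.

Put $E_j(u)=(1-\mu_j+\mu_je^u)e^{-\mu_ju}$. Termwise integration and the substitution $y=e^u$ give

$$
\begin{aligned}
T(e^\xi/\zeta)&=\zeta^\nu\int_0^\infty y^{\nu-1}\chi(e^\xi y)e^{-\zeta y}\,dy\\
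&=\zeta^\nu e^{-\zeta}\chi(e^\xi)\int_{\mathbb R}e^{-\zeta(e^u-1-u)}\prod_jE_j(u)\,du.
\end{aligned}
$$

If the product is replaced by $1$, the last integral equals $e^\zeta\zeta^{-\zeta}\Gamma(\zeta)$. By Stirling's formula, this has modulus at least $c/\sqrt n$. It remains to bound the effect of the replacement.

By (C.1), $\prod_j(|1-\mu_j|+|\mu_j|)\le e^\nu$. With or without the product, the integrand is therefore bounded in modulus by

$$e^{\nu u/2+3n}\quad(u<0),\qquad e^{2nu+n-\nu(e^u-1)/2}\quad(u>0).$$

Choose $U=U(\gamma)$ so that the range $|u|>U$ contributes at most $e^{-n}$ in both cases.

We have $E_j(0)=1$, $E_j'(u)=\mu_j(1-\mu_j)e^{-\mu_ju}(e^u-1)$ and $|\mu_j|\le1+\sqrt{\beta_j}$. For $|u|\le U$, it follows that

$$|E_j(u)-1|\le C\beta_ju^2e^{\sqrt{\beta_j}|u|}\le e^{C\beta_ju^2}-1.$$

On this range the replacement changes the integral by at most

$$\int_{\mathbb R}e^{-cnu^2}\big(e^{C\varepsilon_0nu^2}-1\big)\,du\le\frac{C\varepsilon_0}{\sqrt n},$$

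provided $\varepsilon_0$ is small. Decreasing $\varepsilon_0$ if necessary gives $|\vartheta|\le1/2$. □

**Proof of Lemma 5.** We choose a large constant $A\ge10$, then a small $\varepsilon$, then $C_1$, and finally $n_0$. In Steps 1–4, the constants $C,c$ do not depend on $A$ or $\varepsilon$.

Write $\omega_k=-\log s_k$, with $|\operatorname{Im}\omega_k|\le\pi$. The zeros of $T$ are the points $e^{\omega_k}$, and the definition of $r$ gives

$$0\le\hat a_k-\operatorname{Re}\omega_k\le C|\operatorname{Im}\omega_k|. \tag{C.2}$$

Wherever Lemma 4 applies, put $\Phi(\xi)=\xi-\log\zeta(\xi)$. At such points $T(e^{\Phi(\xi)})\ne0$.

*Step 1: a region without zeros.* Let $0<\delta\le1$, let $v$ be $\delta$-calm, and take $x$ as in (7). Put $\zeta_0=\zeta_\delta(x)$. By Lemma 4, the truncation in its definition is inactive. Define

$$\mathcal U=\{\xi:(\delta+|\operatorname{Re}\xi-x|)/A\le|\operatorname{Im}\xi|\le5\}.$$

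For $\xi$ in the upper half of $\mathcal U$, we have $|x+i\delta-x_j|\le(A+2)|\xi-x_j|$. By symmetry,

$$B(\xi)\le(A+2)^2\varepsilon n\le\varepsilon_0n\qquad(\xi\in\mathcal U).$$

The upper half of $\mathcal U$ is convex and contains $x+i\delta$. At that point, $|\operatorname{Im}\zeta|\le\delta\sum_j\beta_j\le C\delta\varepsilon n$. Integrating $\zeta'/\zeta$ and using (C.1), we obtain for small $\varepsilon$

$$|\Phi(\xi)-(\xi+v-x)|=|\log\zeta(\xi)-\ln\zeta_0|\le CA^3\varepsilon|\operatorname{Im}\xi|\le\tfrac1{10}|\operatorname{Im}\xi|\qquad(\xi\in\mathcal U). \tag{C.3}$$

Suppose that $y=|\operatorname{Im}\omega|$ satisfies $4(\delta+|\operatorname{Re}\omega-v|)/A\le y\le\pi$. The closed disc with centre $\omega-v+x$ and radius $y/2$ then lies in $\mathcal U$. By (C.3) and Rouché's theorem, it contains a solution of $\Phi(\xi)=\omega$. Thus $T(e^\omega)\ne0$. We conclude that

$$|\operatorname{Im}\omega_k|<\frac4A\big(\delta+|\operatorname{Re}\omega_k-v|\big)\quad\text{for every }k. \tag{C.4}$$

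*Step 2: proof of (b).* Parametrize $\mathcal C_v$ by

$$s(y)=\frac{e^{-v+iy}}{\max\{\cos y,\kappa/3\}},\qquad|y|\le\pi.$$

This map has modulus between $e^{-v}$ and $Ce^{-v}$, and Lipschitz constant at most $Ce^{-v}$. The function $r$ is $1$-Lipschitz. So each zero with $|\hat a_k-v|>\delta$ is at distance at least $\delta e^{-v}/2$ from the curve. Discs of radius $c\delta e^{-v}$ centred on the curve are therefore admissible in Lemma 3, and $C/\delta$ of them suffice.

Now let $v$ be $\delta'$-calm and $|y|\ge\delta'$. A zero within distance $c|y|e^{-v}$ of $s(y)$ would satisfy

$$|\operatorname{Im}\omega_k|\ge|y|/2,\qquad\delta'+|\operatorname{Re}\omega_k-v|\le C|y|.$$

For large $A$, this contradicts (C.4) with $\delta'$ in place of $\delta$. On this part of the curve we may thus use discs of radius $c|y|e^{-v}$. The total number needed is then at most $C(\delta'/\delta+\Lambda)$.

Both $(a_j)$ and $(\hat a_j)$ are nonincreasing, so

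$$
\begin{aligned}
\Delta_\delta(v)={}&\big(\#\{\hat a_j>v+\delta\}-\#\{a_j\ge v-\delta\}\big)_+\\
&+\big(\#\{\hat a_j<v-\delta\}-\#\{a_j\le v+\delta\}\big)_+.
\end{aligned} \tag{C.5}
$$

Lemma 3 now proves (b). When $v$ is $\delta$-calm, the error terms in Lemma 3 are at most $m_0:=C_2\Lambda^2$, for a constant $C_2=C_2(\gamma)\ge1$. We set $C_1=C_2/\sqrt\varepsilon$.

*Step 3: locating the oracle.* Let $v$ and $x$ be as in Step 1, with $\delta\ge\delta_0$. We claim that

$$|a_j-v-(x_j-x)|\le\tfrac1{10}(\delta+|x_j-x|)\quad\text{for every }j. \tag{C.6}$$

The left side equals $|\ln(l_jt_j/\zeta_0)|$, which is at most $C$ by Lemma 2(a). We may therefore assume that $\delta+|x_j-x|\le10C$. Put

$$\tau=(\delta+|x_j-x|)/A,\qquad\xi=x_j+i\tau.$$

For large $A$ and $n$, we have $\sqrt{\Lambda/n}\le\tau\le1/10$ and $\xi\in\mathcal U$. Rescale so that $l_j=1$, and evaluate $\mu_i,\beta_i$ at $\xi$. For $i\ne j$ and either sign,

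$$\frac1\tau\int_0^\tau\ln\Big|1\pm\frac u{1-l_i}\Big|\,du\ge\pm\frac\tau2\operatorname{Re}\mu_i-C\tau^2(1+\beta_i). \tag{C.7}$$

To check this, consider two cases.

- If $|1-l_i|\ge2\tau$, use $\ln(1+z)\ge z-z^2$ for real $|z|\le1/2$. Then use $|\mu_i-(1-l_i)^{-1}|\le C\tau\beta_i$ and $(1-l_i)^{-2}\le C(1+\beta_i)$.
- If $|1-l_i|<2\tau$, the left side is at least $-1-\ln4$, while $\tau|\mu_i|\le C$ and $\tau^2\beta_i\ge c$.

Lemma 2(b) and Jensen's inequality give $\tau^{-1}\int_0^\tau\ln g_j(1\pm u)\,du\le C\Lambda$. Insert (C.7), and use $\operatorname{Re}\mu_j=1/2$ and $\sum_i\beta_i\le Cn$. This yields

$$\pm\frac\tau2\Big(\operatorname{Re}\zeta(\xi)-\frac32-l_jt_j\Big)\le C(\Lambda+n\tau^2).$$

Hence $|l_jt_j-\operatorname{Re}\zeta(\xi)|\le Cn\tau$. Together with (C.3), this gives $|\ln(l_jt_j/\zeta_0)|\le C\tau$. For large $A$, (C.6) follows.

*Step 4: proof of (c).* Consider the intervals

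$$I_-=[x-\delta/2,\,x-\delta/4],\qquad I_+=[x+\delta/4,\,x+\delta/2].$$

By (C.6), $x_j\in I_-$ implies $a_j\in[v-\delta,v]$, and $x_j\in I_+$ implies $a_j\in[v,v+\delta]$. If each interval contains at least $m_0$ of the $x_j$, these indices absorb the errors in Lemma 3. Then (C.5) gives $\Delta_\delta(v)=0$.

Otherwise one of the intervals, say $I$, contains fewer than $m_0$ points. From its middle half, remove the neighbourhoods of radius $\delta/(32m_0)$ of these points. A set of length at least $\delta/16$ remains. Averaging over that set produces a point $x'$ with

$$\sum_{x_j\in I}|x'-x_j|^{-2}\le Cm_0^2/\delta^2\le C\varepsilon n.$$

For $x_j\notin I$, we have $|x+i\delta-x_j|\le25|x'-x_j|$. Thus $B(x'+iy)\le B(x')\le C\varepsilon n$. For small $\varepsilon$, Lemma 4 applies on the whole segment $\{x'+iy:|y|\le\pi\}$, and $|\Phi'-1|\le1/10$ there.

The function $\operatorname{Im}\Phi(x'+iy)$ has derivative at least $9/10$, and equals $y$ at $y=0,\pm\pi$. Hence $y\mapsto e^{\Phi(x'+iy)}$ is a Jordan curve that meets each ray from the origin once. Along it, the factors $\zeta^{\nu-\zeta}\Gamma(\zeta)$ and $1+\vartheta$ in Lemma 4 have winding number zero, because $\zeta$ and $1+\vartheta$ stay in the right half-plane. By the argument principle, the curve encloses exactly $\#\{j:x_j<x'\}$ zeros of $T$.

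Apply (C.3) at $x'\pm i\delta$, and then the bound on $\Phi'$. This gives

$$|\operatorname{Re}\Phi(x'+iy)-v|\le0.7\delta+|y|/10.$$

Suppose that $|\hat a_k-v|>\delta$, and put $u=\operatorname{Re}\omega_k-v$. For large $A$, (C.2) and (C.4) show that $u$ has the sign of $\hat a_k-v$ and that $|u|>0.8\delta$. By (C.4), the curve meets the ray through $e^{\omega_k}$ at a parameter with $|y|\le5(\delta+|u|)/A$. At that point,

$$|\operatorname{Re}\Phi-v|\le0.7\delta+(\delta+|u|)/20<|u|.$$

So $e^{\omega_k}$ lies outside the curve if $\hat a_k>v+\delta$, and inside it if $\hat a_k<v-\delta$. Using (C.6) and $|x'-x|\le\delta/2$, we conclude that

$$\#\{\hat a_j>v+\delta\}\le\#\{x_j>x'\}\le\#\{a_j\ge v-\delta\},$$

$$\#\{\hat a_j<v-\delta\}\le\#\{x_j<x'\}\le\#\{a_j\le v+\delta\}.$$

Again (C.5) gives $\Delta_\delta(v)=0$.

*Step 5: proof of (a).* The map $x\mapsto x-\ln\zeta_\delta(x)$ is locally Lipschitz and maps onto $\mathbb R$. By (C.1), its derivative has modulus at most $1+CB(x+i\delta)/n$. Every level that is not $\delta$-calm is the image of a point with $B(x+i\delta)>\varepsilon n$. These levels therefore have measure at most

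$$\frac{\varepsilon^{-1}+C}{n}\int_{\mathbb R}B(x+i\delta)\,dx=(\varepsilon^{-1}+C)\frac{\pi p}{n\delta}.\qquad□$$

**Remark 1.** Step 1 does not use $\mathcal E$. Take $\gamma=1/2$, $n\ge n_0$ and $p\le\varepsilon n$. Since $B(x+i)\le p$, every level is $1$-calm. Applying (C.4) with $v=\operatorname{Re}\omega_k$ gives $|\arg w_k|<0.4$. The floor in $r$ is then inactive for every sample.

## D. Proofs of the Theorems and the Corollary

**Proof of Theorem 1.** For $n<n_0$, part (i) holds on enlarging $C_\gamma$, and part (ii) follows from Lemma 1. Let $n\ge n_0$, with $n_0$ large enough that $\delta_0\le1/2$, and assume $\mathcal E$.

Let $\mathcal D$ be the set of numbers $2^{-i}$ in $[\delta_0,1]$. It has at most $C\Lambda$ elements. By the definition of $\Delta_\delta$,

$$\int_{\mathbb R}\Delta_\delta(v)\,dv=\sum_j(|\eta_j|-2\delta)_+.$$

Let $\delta_*(v)$ be the least $\delta\in\mathcal D$ for which $v$ is $\delta$-calm, and put $\delta_*(v)=2$ if there is none. Fix $\delta\in\mathcal D$. Since $\Delta_\delta$ is nonincreasing in $\delta$, Lemma 5(c) gives $\Delta_\delta(v)=0$ when $\delta_*(v)\le\delta$. For all other $v$, Lemma 5(b) gives

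$$\Delta_\delta(v)\le C\Lambda\big(\Lambda+\delta_*(v)/\delta\big).$$

By Lemma 5(a), the set $\{\delta_*>\delta'\}$ has measure at most $Cp/(n\delta')$ for each $\delta'\in\mathcal D$. Summing over dyadic values gives $\int_{\delta_*>\delta}\delta_*\,dv\le C\Lambda p/n$. Therefore

$$\sum_j(|\eta_j|-2\delta)_+\le\frac{C\Lambda^2p}{n\delta}\qquad(\delta\in\mathcal D). \tag{D.1}$$

If $|\eta_j|>2$, then $\Delta_1\ge1$ on an interval of length $|\eta_j|-2$. No level in that interval is $1$-calm. Hence $|\eta_j|\le2+Cp/n\le C$.

For $|\eta|\le C$, we have $\eta^2\le C\delta_0^2+C\sum_{\delta\in\mathcal D}\delta(|\eta|-2\delta)_+$. By (D.1),

$$\sum_j\eta_j^2\le Cp\delta_0^2+C\Lambda^3\frac pn\le C\Lambda^4\frac pn.$$

This proves (i).

By (3), the excess risk is $\mathbb E\sum_j(e^{\eta_j}-1-\eta_j)$. On $\mathcal E$, each summand is at most $C\eta_j^2$. Elsewhere it is at most $e^{\eta_j}+\eta_j^2$. By Lemma 1 and the Cauchy–Schwarz inequality, the complement of $\mathcal E$ contributes at most $C(n^8n^{-10})^{1/2}=C/n$. This proves (ii). The same argument gives, for all $n$,

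$$\mathbb E\sum_j\eta_j^2\le C\Lambda^4p/n.\qquad□ \tag{D.2}$$

**Proof of Corollary 1.** An orthogonally invariant minimax estimator exists [5], so $R^{\rm or}(\Sigma)\le K^{\rm mm}_{p,n}$. Pairing $j$ with $p+1-j$ gives

$$K^{\rm ml}_{p,n}-K^{\rm mm}_{p,n}=-\frac12\sum_j\ln\Big(1-\frac{(p+1-2j)^2}{n^2}\Big)\ge\frac{p(p^2-1)}{6n^2}.$$

Under the stated condition, this exceeds the bound in Theorem 1(ii). □

**Proof of Theorem 2.** The constant and leading coefficients in (1) give $\prod_jl_j|w_j|=\prod_jd_j$. Consequently,

$$K^{\rm mm}_{p,n}-\sum_j\ln\frac{|w_j|}{r(w_j)}=p+\sum_j\ln\big(l_jr(w_j)\big)-c_{p,n}.$$

By (4), the expectation of the right side is $R^{\rm or}(\Sigma)-\mathbb E\sum_j\eta_j$. By (D.2),

$$\Big|\mathbb E\sum_j\eta_j\Big|\le\Big(p\,\mathbb E\sum_j\eta_j^2\Big)^{1/2}\le\frac{Cp\Lambda^2}{\sqrt n}.$$

The assertion about $R_1(\widehat\Sigma^{\rm pol},\Sigma)$ follows from Theorem 1(ii), since $\Lambda^2/\sqrt n$ is bounded. □
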